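\documentclass[letterpaper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem,hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\DD}{\mathcal D}
\newcommand{\VV}{\mathcal V}
\newcommand{\DS}{\mathbf{DS}}
\newcommand{\e}{\varepsilon}
\newcommand{\sem}[1]{\llbracket#1\rrbracket}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\alphabet}{\mathsf{alph}}
\DeclareMathOperator{\ad}{ad}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{claim*}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newenvironment{claimproof}{\begin{proof}[Proof of the claim]}{\end{proof}}

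\title{\bf A dichotomy for regular support inclusion\\ in systems with affine input and polynomial state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output of a control system with affine input and polynomial state dynamics is a sum of iterated integrals indexed by words.
The \emph{support inclusion problem} asks whether all words with a nonzero coefficient lie in a given regular language.
Clemente proved that it is decidable for commutative regular languages.

We determine the varieties of regular languages for which the problem has a primitive recursive algorithm.
They are exactly those contained in $\DS$, a variety which includes all commutative, group, and piecewise testable regular languages.
We also give such an algorithm for prefix-closed regular languages.
Consequently, for every regular language one can decide whether inclusion holds along all trajectories.
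The algorithms rest on a test set theorem for series of finite Lie rank, proved using modules over rings of differential operators.

Every variety not contained in $\DS$ contains the complement of $(ab)^*$.
For this one language the problem is already equivalent to the unrestricted one.
It is Ackermann-hard, and at least as hard as Poincar\'e's centre problem for planar polynomial perturbations of a rotation.
Decidability of the unrestricted problem remains open.
\end{abstract}

\section{Introduction}

A \emph{polynomial system} with inputs $u_1,\dots,u_m$, state $x=(x_1,\dots,x_k)$, and output $y$ has the form
\begin{equation}\label{eq:system}
    x'=\sum_{j=0}^m u_j\cdot p_j(x),\qquad y=q(x),\qquad x(0)=x_0,
\end{equation}
where $u_0=1$, the $p_j$ are polynomial vector fields, and $q$ is a polynomial.
Its output is a linear combination of iterated integrals of the inputs, one for each word over $\Sigma=\{a_0,\dots,a_m\}$.
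The coefficients form the \emph{generating series} $g\colon\Sigma^*\to\R$, which determines and is determined by the input-output behaviour~\cite{Fliess81}.
Its support $\supp(g)=\{w\mid g_w\neq0\}$ records which inputs interact in the output, and in which order.

Clemente~\cite{Clemente25} formulated the \emph{regular support inclusion problem}: given a polynomial system over $\Q$ and a regular language $L$, decide whether $\supp(g)\subseteq L$.
He solved it for commutative $L$ and deduced that input independence and linearity are decidable.
A commutative language can count letters, but it cannot constrain their order.
We ask how far exact analysis extends when order matters, and consider three questions.
\begin{enumerate}[label=(Q\arabic*)]
    \item\label{Q1} \emph{Support inclusion}: Is $\supp(g)\subseteq L$ at the given initial state?
    \item\label{Q2} \emph{Invariant support inclusion}: Does the inclusion keep holding when the system is restarted from any point of any of its trajectories?
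    \item\label{Q3} \emph{Zeroness in the mean}: When the inputs are white noises, is the formal time expansion of the expected output zero? No language occurs in this question, but it will turn out to be equivalent to~\ref{Q1}.
\end{enumerate}

We classify~\ref{Q1} over the \emph{varieties} of regular languages, that is, the classes closed under Boolean operations, quotients, and inverse homomorphisms.
The commutative regular languages form one variety.
A much larger one is $\DS$, recalled in Section~\ref{sec:varieties}.
It contains all languages recognised by finite groups, all piecewise testable languages, and all languages definable in first-order logic with order and two variables~\cite{Almeida,TW}.
Figure~\ref{fig:summary} summarises the results.

\begin{figure}[h]
\centering
\begin{tabular}{lll}
    language $L$ & deciding $\supp(g)\subseteq L$ & reference\\ \hline
    commutative regular & decidable & \cite{Clemente25}\\
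    in $\DS$ & primitive recursive & Theorem~\ref{thm:upper}\\
    prefix-closed regular & primitive recursive & Theorem~\ref{thm:upper}\\
    $\{a,b\}^*\setminus(ab)^*$ & equivalent to the general case, Ackermann-hard & Theorems~\ref{thm:complete} and~\ref{thm:lower}
\end{tabular}
\caption{Regular support inclusion for polynomial systems.}
\label{fig:summary}
\end{figure}

\subsection{Contributions}

The method of~\cite{Clemente25} restricts $g$ to the complement of $L$, realises the restriction by another polynomial system, and tests that system for zeroness.
For noncommutative $L$ the restriction may have no finite-dimensional realisation at all (Remark~\ref{rem:nonclosure}).
We proceed differently.
\begin{enumerate}[label=(C\arabic*)]
    \item For $L$ in $\DS$, or regular and prefix-closed, we give a primitive recursive bound on the length of a shortest word in $\supp(g)\setminus L$. This solves~\ref{Q1} for these languages, and~\ref{Q2} for all regular languages.
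    \item We show that two alternating vector fields can simulate any finite automaton labelled by polynomial differential operators. Hence the general case of~\ref{Q1} reduces to single-input systems and one fixed language, and it is equivalent to~\ref{Q3}.
    \item We reduce two classical problems to~\ref{Q1}. One is reachability in vector addition systems. The other is \emph{Poincar\'e's centre problem}: given $f_1,f_2\in\Q[x_1,x_2]$ without terms of degree less than two, decide whether all orbits near the origin of
    \begin{equation}\label{eq:centre}
        x_1'=-x_2+f_1,\qquad x_2'=x_1+f_2
    \end{equation}
    are closed.
\end{enumerate}
Together, these give our main result.

\begin{theorem}\label{thm:main}
Let $\VV$ be a variety of regular languages.
\begin{enumerate}[label=(\arabic*)]
    \item If $\VV\subseteq\DS$, then support inclusion for polynomial systems and languages in $\VV$ is decidable in primitive recursive time.
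    \item Otherwise $\VV$ contains $\{a,b\}^*\setminus(ab)^*$. Support inclusion for this language is equivalent, under elementary reductions, to support inclusion for arbitrary regular languages. It is Ackermann-hard, and so it has no primitive recursive algorithm. Moreover, the centre problem for~\eqref{eq:centre} reduces to it.
\end{enumerate}
\end{theorem}

The first part comes from a structural result which does not need polynomial dynamics.
Call a language \emph{tame} if it is a finite union of concatenations of regular languages, each of which is in $\DS$ or is a \emph{right ideal} (a language $K$ with $K=K\Sigma^*$).
Algorithms receive a tame language as such an expression.
A \emph{pattern} of period $N\geq1$ is a language
\begin{equation}\label{eq:pattern}
    P=v_0\,(b_1^N)^*\,v_1\cdots(b_n^N)^*\,v_n,\qquad v_i\in\Sigma^*,\quad b_i\in\Sigma.
\end{equation}

\begin{theorem}\label{thm:test}
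Given a tame language $K$ and $k\in\N$, one can compute in primitive recursive time a finite union of patterns $K_0\subseteq K$ with the following property.
If a series has a differential representation of dimension $k$ and vanishes on $K_0$, then it vanishes on $K$.
\end{theorem}

\noindent
The hypothesis covers the generating series of all systems of the form~\eqref{eq:system} with $k$ state variables and analytic, or merely formal, $p_j$ and $q$.
The same test set $K_0$ works for all of them.

\subsection{Related works}

The closest result is the commutative case in~\cite{Clemente25}, which builds on the zeroness algorithm of~\cite{Clemente24}.
For that case the earlier algorithm is more efficient than ours.
Equivalence and commutativity have been decided for further classes of series in~\cite{ClementeLICS,Clemente26}.
We know of no earlier classification of noncommutative support constraints.

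These algorithms use ascending chains of polynomial ideals, following Novikov and Yakovenko~\cite{NY}; see also~\cite{BDSW}.
We use chains of modules over a noncommutative ring.
Our bound on their length combines the dimension descent of~\cite{NY} with a comparison of Hilbert polynomials in the manner of Dub\'e~\cite{Dube}.
Lemma~\ref{lem:saturation} is a formal version of the rank argument behind the orbit and accessibility theorems~\cite{Sussmann,Krener}.

The role of $(ab)^*$ as the obstruction to $\DS$ is classical~\cite{Almeida}, and it has been used for hardness results elsewhere~\cite{AP}.
Representing tokens by monomials, and their creation and removal by differential operators, goes back at least to Doi~\cite{Doi}.
The new point in our reduction is that finite control over such operators can be obtained from two vector fields.
For the centre problem see~\cite{RS}; we know of no algorithm that solves it in all degrees.
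Moments of polynomial stochastic systems can be computed exactly when the moment hierarchy closes~\cite{FAZX}, which~\ref{Q3} does not assume.

The proof of Lemma~\ref{lem:chain} is deferred to the appendix.

\section{Preliminaries}

\subsection{Series and their representations}

Let $\Sigma$ be a finite alphabet.
We write $\e$ for the empty word, $\alphabet(w)$ for the set of letters of $w$, and $U^{\leq\ell}$ for the words of length at most $\ell$ in a language $U$.

Let $R=\CC[[X_1,\dots,X_k]]$, with partial derivatives $\partial_1,\dots,\partial_k$, and let $O$ be evaluation at $X=0$.
A \emph{vector field} is an operator $\sum_ip_i\partial_i$ with $p_i\in R$.
A \emph{differential representation} of dimension $k$ assigns a vector field $\Delta_a$ to each $a\in\Sigma$.
Put $\Delta_\e=\mathrm{id}$ and $\Delta_{uv}=\Delta_v\Delta_u$.
An element $\alpha\in R$ then represents the series
\[
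    \sem\alpha_w:=O\Delta_w\alpha,\qquad w\in\Sigma^*.
\]
The series obtained in this way are those of finite Lie rank~\cite{Fliess83,Reutenauer}.

A \emph{shuffle automaton} is the special case in which $\alpha$ and the coefficients of the $\Delta_a$ are polynomials over $\Q$.
Its series is called \emph{shuffle finite}.
One may also evaluate at any other rational point, since a translation moves it to the origin.
By Fliess' formula~\cite{Fliess81}, the generating series of~\eqref{eq:system} is $g_w=(\Delta_wq)(x_0)$, where $\Delta_{a_j}$ is the Lie derivative along $p_j$.
Thus polynomial systems over $\Q$ and shuffle automata are the same objects~\cite{Clemente25}.

In decision problems all numbers are rational and regular languages are given by deterministic finite automata.
All our reductions run in elementary time.

For a language $K$, let
\[
    Z(K):=\{\alpha\in R\mid \sem\alpha_w=0\text{ for all }w\in K\}.
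\]
Then $\supp\sem\alpha\subseteq L$ means $\alpha\in Z(\Sigma^*\setminus L)$.
With $k$ fixed, write $K\equiv K'$ if $Z(K)=Z(K')$ in every differential representation of dimension $k$.
This relation is compatible with unions.
It is also compatible with concatenation on the left,
\begin{equation}\label{eq:left}
    K\equiv K'\quad\Longrightarrow\quad UK\equiv UK',
\end{equation}
because $\alpha\in Z(UK)$ iff $\Delta_u\alpha\in Z(K)$ for all $u\in U$.

\subsection{Varieties of languages}\label{sec:varieties}

In a monoid $M$, an element $x$ is a \emph{factor} of $y$ if $y\in MxM$.
A finite monoid is in $\DS$ if, for each idempotent $e$, the factors of $e$ are closed under product.
Equivalently, each regular $\mathcal D$-class is a subsemigroup~\cite[Ch.~8]{Almeida}.
A language is in $\DS$ if it is recognised by such a monoid, and these languages form a variety.
We need two standard facts.

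\begin{lemma}\label{lem:DS}
Let $M$ be in $\DS$, and let $N\geq1$ be such that all $N$-th powers in $M$ are idempotent.
If $z$ is a factor of an idempotent $e$, then $(ez^Ne)^N=e$.
\end{lemma}
\begin{proof}
The element $x=ez^Ne$ is a factor of $e$, so $e=pxq$ for some $p,q\in eMe$.
In the finite monoid $eMe$, every factor of the identity $e$ is invertible.
Hence $x^N$ is an invertible idempotent of $eMe$, and it equals $e$.
\end{proof}

\begin{lemma}\label{lem:notDS}
A variety $\VV$ of regular languages which is not contained in $\DS$ contains $(ab)^*$.
\end{lemma}
\begin{proof}
Some language in $\VV$ has a syntactic monoid $M$ outside $\DS$.
By Eilenberg's theorem~\cite{Eilenberg}, all languages recognised by $M$ are in $\VV$.
Choose an idempotent $e=pxq=p'yq'$ of which $xy$ is not a factor.
Let $s=yq'epx$ and $t=qp'$.
Then $sts=s$ and $p'sq=e$, while $s^2$ is not a factor of $e$.

Map $a$ to $s$ and $b$ to $t$, and consider the words mapped to factors of $e$.
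This language contains every alternating word and no word containing $aa$.
Intersecting it with its copy in which $a$ and $b$ are exchanged shows that the set of alternating words is in $\VV$.
Finally, $w\in(ab)^*$ iff $bwa$ is alternating.
\end{proof}

\begin{remark}\label{rem:nonclosure}
Shuffle-finite series are not closed under restriction to languages in $\DS$.
Take $\Delta_a=\partial_1$, $\Delta_b=X_2^2\partial_2$, and $\alpha=X_1X_2$, evaluated at $(0,1)$.
The restriction of this series to the piecewise testable language $b^*a$ is $f=\sum_nn!\cdot b^na$.
Extend $f$ and $\Delta$ linearly to noncommutative polynomials.
In any representation of dimension $k$, a Lie polynomial $\Pi$ yields a vector field $\Delta_\Pi$, so the matrix $(f_{w\Pi})_{w,\Pi}$ would have rank at most $k$.
For $w=b^n$ and $\Pi=\ad_b^ja$ its entries are $(n+j)!$, and this matrix has infinite rank.
\end{remark}

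\section{Test sets for series of finite Lie rank}

In this section we prove Theorem~\ref{thm:test}.
Fix a dimension $k$ and a period $N$.
The \emph{size} of the pattern~\eqref{eq:pattern} is $\|P\|:=n+\sum_i|v_i|$.

The idea is as follows.
Vanishing on a pattern is an identity between power series in the durations of finitely many flows.
Such an identity can be differentiated with respect to the durations.
If the flows alternate often enough, the identities obtained by prepending words to the pattern all lie in one finitely generated module over a ring of differential operators.
Finitely many of them then imply the rest.

\subsection{Probes}

Fix a differential representation and \emph{time variables} $t=(t_1,\dots,t_n)$.
Let $\FF$ be the fraction field of $\CC[[t]]$, and let $d_i=\partial/\partial t_i$.
Extend $O$ and all vector fields to $R[[t]]$ coefficientwise.
A \emph{flow} with letter $a$ is an operator $e^{\zeta t_i\Delta_a}$ with $\zeta\in\CC\setminus\{0\}$.
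It is a ring automorphism of $R[[t]]$.
For vector fields $V,Y$ and a time variable $\tau$ we have
\begin{equation}\label{eq:ad}
    e^{\tau V}Ye^{-\tau V}=\sum_{l\geq0}\frac{\tau^l}{l!}\ad_V^lY,\qquad\text{where }\ad_VY=[V,Y].
\end{equation}

A \emph{branch} is a map $OA_1\cdots A_l\colon R\to\FF$ in which each $A_i$ is either some $\Delta_a$ or a flow, and distinct flows use distinct time variables.
Its \emph{order} is the number of factors of the first kind.
Deleting these factors gives its \emph{base point} $\phi$, which is a ring homomorphism.
Its \emph{schedule} is the word formed by the letters of its flows, from left to right.
A \emph{probe} is a $\CC$-linear combination of branches.

\begin{lemma}\label{lem:branch}
A branch of order $r$ with base point $\phi$ is an $\FF$-linear combination of the maps $\phi\partial^\mu$, where $\mu\in\N^k$ and $|\mu|\leq r$.
\end{lemma}
\begin{proof}
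Move all flows to the left.
By~\eqref{eq:ad}, the branch becomes $\phi Y_1\cdots Y_r$, where the $Y_i$ are vector fields with coefficients in $R[[t]]$.
Write $Y_1\cdots Y_r=\sum_{|\mu|\leq r}p_\mu\partial^\mu$.
The branch is then $\sum_\mu\phi(p_\mu)\cdot\phi\partial^\mu$.
\end{proof}

To the pattern~\eqref{eq:pattern} we associate the probe
\begin{equation}\label{eq:probe}
    E_P:=O\,\Delta_{v_n}C_n\cdots\Delta_{v_1}C_1\Delta_{v_0},
    \qquad
    C_i:=\frac1N\sum_{\zeta^N=1}e^{\zeta t_i\Delta_{b_i}}=\sum_{j\geq0}\frac{t_i^{Nj}}{(Nj)!}\Delta_{b_i}^{Nj}.
\end{equation}
It has $N^n$ branches, each of order at most $\|P\|$.
The coefficient of $\prod_it_i^{Nj_i}/(Nj_i)!$ in $E_P\alpha$ is the value of $\sem\alpha$ on $v_0b_1^{Nj_1}v_1\cdots b_n^{Nj_n}v_n$, and no other monomials occur.
Therefore $\ker E_P=Z(P)$.

\subsection{Saturated probes}

Let $\Gamma\subseteq\Sigma$ be nonempty.
A branch is \emph{$\Gamma$-saturated} if its schedule has a suffix $w_0\cdots w_k$ with $\alphabet(w_i)=\Gamma$ for all $i$.
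At the base point of such a branch, each vector field from $\Gamma$ can be replaced by a derivative in the time variables.

\begin{lemma}\label{lem:saturation}
Let $\phi$ be the base point of a $\Gamma$-saturated branch.
For each $a\in\Gamma$ there is $\theta\in\sum_i\FF d_i$ such that $\phi\Delta_a=\theta\phi$ as maps $R\to\FF$.
\end{lemma}
\begin{proof}
Renumber the time variables so that $\phi=\phi_l$, where $\phi_j:=Oe^{t_1Y_1}\cdots e^{t_jY_j}$ and each $Y_i$ is a nonzero multiple of some $\Delta_a$.
Let $\FF_j$ be the fraction field of $\CC[[t_1,\dots,t_j]]$.
As in Lemma~\ref{lem:branch}, each map $E$ of the form $d_i\phi_j$ or $\phi_jY$, with $Y$ a vector field, satisfies $E=\sum_{\nu=1}^kE(X_\nu)\cdot\phi_j\partial_\nu$.
We may thus regard it as a vector in $\CC[[t_1,\dots,t_j]]^k$.
Let $\rho_j\leq k$ be the rank of $d_1\phi_j,\dots,d_j\phi_j$ over $\FF_j$.
Call $Y$ \emph{tangent at $j$} if $\phi_jY$ lies in their span.

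\begin{claim*}
We have $\rho_{j+1}\geq\rho_j$. If equality holds, then $Y_{j+1}$ is tangent at $j$.
\end{claim*}
\begin{claimproof}
Setting $t_{j+1}=0$ in $d_1\phi_{j+1},\dots,d_{j+1}\phi_{j+1}$ gives $d_1\phi_j,\dots,d_j\phi_j,\phi_jY_{j+1}$.
This substitution cannot increase the rank.
\end{claimproof}

\begin{claim*}
If $Y_{j+1}$ and $Y$ are tangent at $j$, then $Y$ is tangent at $j+1$.
\end{claim*}
\begin{claimproof}
If $\phi_jY=\theta\phi_j$ and $\phi_jY'=\theta'\phi_j$, then $\phi_jYY'=\theta\theta'\phi_j$ and hence $\phi_j[Y,Y']=[\theta,\theta']\phi_j$.
So the fields tangent at $j$ are closed under brackets.
Write $V=Y_{j+1}$ and $\tau=t_{j+1}$.
For each $\nu$ there is $\theta_\nu\in\sum_{i\leq j}\FF_jd_i$ with $\phi_j\ad_V^\nu Y=\theta_\nu\phi_j$.
By~\eqref{eq:ad},
\[
    \phi_{j+1}Y=\sum_\nu\frac{\tau^\nu}{\nu!}\,\phi_j(\ad_V^\nu Y)\,e^{\tau V}=\Big(\sum_\nu\frac{\tau^\nu}{\nu!}\theta_\nu\Big)\phi_{j+1}.
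\]
Thus $\phi_{j+1}Y$ is in the span of the $d_i\phi_{j+1}$ over $\FF_j((\tau))$.
All these vectors have entries in the subfield $\FF_{j+1}$, so the same holds over $\FF_{j+1}$.
\end{claimproof}

The rank increases at most $k$ times, so it does not increase at any flow of some $w_i$.
By the two claims, all $\Delta_a$ with $a\in\Gamma$ are tangent at the end of $w_i$.
The later flows have letters in $\Gamma$, so these fields stay tangent up to $l$.
\end{proof}

Let $\DD$ be the ring of linear differential operators $\sum_\nu c_\nu d^\nu$, with $\nu\in\N^n$ and $c_\nu\in\FF$.
It is left Noetherian.
We need the following quantitative form of this fact, whose bound does not depend on the coefficients of the operators.

\begin{lemma}\label{lem:chain}
There is a monotone primitive recursive function $\beta(n,s)$ with the following property.
Let $c\in\FF^{1\times s}$, and let $M_a\in\DD^{s\times s}$, for $a\in\Gamma$, have entries of order at most one.
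Then every row $cM_{b_1}\cdots M_{b_l}$ lies in the left $\DD$-module generated by the rows of this form with $l\leq\beta(n,s)$.
\end{lemma}

\begin{lemma}\label{lem:prefix}
Let $E$ be a probe in $n$ time variables with at most $\sigma$ branches, all $\Gamma$-saturated and of order at most $r$.
Let $U\subseteq\Gamma^*$ be recognised by an automaton with $\kappa$ states, and put $\ell=\beta\big(n,\kappa\sigma\binom{k+r}k\big)$.
If $E\Delta_u\alpha=0$ for all $u\in U^{\leq\ell}$, then $E\Delta_u\alpha=0$ for all $u\in U$.
\end{lemma}
\begin{proof}
Let $\mathbf f$ be the column of all maps $\phi\partial^\mu$, where $\phi$ is the base point of a branch of $E$ and $|\mu|\leq r$.
By Lemma~\ref{lem:branch}, $E=c_0\mathbf f$ for a row $c_0$ over $\FF$.
For $a\in\Gamma$ the commutator $[\partial^\mu,\Delta_a]=\sum_\nu p_\nu\partial^\nu$ has order at most $|\mu|$.
With $\theta$ from Lemma~\ref{lem:saturation}, we get
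\[
    \phi\partial^\mu\Delta_a=\theta\,\phi\partial^\mu+\sum_{|\nu|\leq|\mu|}\phi(p_\nu)\cdot\phi\partial^\nu.
\]
Hence $\mathbf f\Delta_a=A_a\mathbf f$ for a matrix $A_a$ over $\DD$ with entries of order at most one.
For $u=b_1\cdots b_l$ it follows that $E\Delta_u=c_0A_{b_l}\cdots A_{b_1}\mathbf f$.

Using the automaton, write the indicator function of $U$ as $1_U(u)=\lambda B_{b_l}\cdots B_{b_1}\iota$, with a row $\lambda$, a column $\iota$, and $\kappa\times\kappa$ matrices $B_a$, all with entries in $\{0,1\}$.
Put $c=\lambda\otimes c_0$, $M_a=B_a\otimes A_a$, and $\mathbf y=\iota\otimes\mathbf f(\alpha)$.
Then
\[
    1_U(u)\cdot E\Delta_u\alpha=(cM_{b_l}\cdots M_{b_1})\,\mathbf y.
\]
The rows of operators which annihilate $\mathbf y$ form a left $\DD$-module, so Lemma~\ref{lem:chain} applies.
\end{proof}

\subsection{Construction of the test sets}

To use Lemma~\ref{lem:prefix}, we must insert flows into the words of a language without leaving the language.
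For a group language this is easy, since $a^N$ acts as the identity for a suitable $N$.
In $\DS$ a single insertion may change membership, and Lemma~\ref{lem:DS} only guarantees that $N$ simultaneous insertions do not.
We handle this by inclusion-exclusion, chosen so that every surviving branch still contains enough flows.

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Choose $N$ such that all $N$-th powers are idempotent in the syntactic monoids of the languages occurring in the tame expression.
Let $f\colon\N\to\N$ be monotone with $f(\ell)\geq\ell$.
Say that a language $K$ has \emph{cost} $f$ if for every pattern $T$ there is a set $\mathcal P$ of patterns contained in $K$ such that
\[
    KT\equiv\bigcup_{P\in\mathcal P}PT\qquad\text{and}\qquad\|PT\|\leq f(\|T\|)\text{ for all }P\in\mathcal P.
\]
Suppose that $K_1,K_2$ have costs $f_1,f_2$.
Then $K_1\cup K_2$ has cost $\max(f_1,f_2)$.
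By~\eqref{eq:left}, $K_1K_2$ has cost $f_1\circ f_2$, witnessed by patterns $P_1P_2$ with $P_i\subseteq K_i$.

It therefore suffices to find costs for regular right ideals and for languages in $\DS$ which are primitive recursive jointly in $\ell$, $k$, $N$, and the size of the automaton.
Indeed, we then take $T=\{\e\}$ and let $K_0$ be the union of all patterns contained in $K$ of size at most $f(0)$.

\smallskip\noindent\emph{Right ideals.}
Let $K=K\Sigma^*$, enumerate $\Sigma=\{a_0,\dots,a_m\}$, and put $S=\big((a_0^N)^*\cdots(a_m^N)^*\big)^{k+1}$.
Then $KS=K$.
Since~\eqref{eq:probe} reverses the order of the letters, all branches of $E_{ST}$ are $\Sigma$-saturated.
Lemma~\ref{lem:prefix} gives $KT=KST\equiv K^{\leq\ell'}ST$, with $\ell'$ primitive recursive in $\|T\|$ and the parameters.
The patterns $uS$ with $u\in K^{\leq\ell'}$ are as required.

\smallskip\noindent\emph{Languages in $\DS$.}
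Let $h\colon\Sigma^*\to M$ be the syntactic homomorphism.
After replacing $M$ by $M\times(2^\Sigma,\cup)$, which is still in $\DS$, we may assume that $h(w)$ determines $\alphabet(w)$.
We construct, by induction on $j$, a common cost $f_j$ for the languages
\[
    K_{\Gamma,x}:=\Gamma^*\cap h^{-1}(x),\qquad x\in M,\quad|\Gamma|\leq j.
\]
For $j=0$ take the identity function.
Now let $|\Gamma|=j\geq1$.

Put $J=(k+1)|\Sigma|N$.
By Ramsey's theorem there is $n_0$, elementary in $J$ and $|M|$, such that every sequence of $n_0$ elements of $M$ has $J+1$ adjacent nonempty segments whose products are all the same idempotent.

A \emph{block language} is a nonempty language $aK_{\Gamma\setminus\{a\},y}$ whose words have alphabet exactly $\Gamma$.
It has cost $f_{j-1}+1$, and $h$ is constant on it.
From a word in $\Gamma^*$, repeatedly remove the shortest suffix with alphabet $\Gamma$, stopping after $n_0$ removals or when no such suffix exists.
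This shows that $K_{\Gamma,x}$ is a finite union of languages of two kinds, where the $B_i$ are block languages:
\begin{enumerate}[label=(\alph*)]
    \item $K_{\Gamma',y}B_1\cdots B_l$, with $\Gamma'\subsetneq\Gamma$ and $l<n_0$;
    \item $UB_1\cdots B_{n_0}$, with $U=\{u\in\Gamma^*\mid h(u)h(B_1)\cdots h(B_{n_0})=x\}$.
\end{enumerate}
Let $f'$ be the $n_0$-fold iterate of $f_{j-1}+1$.
Languages of kind (a) have cost $f'$.

Consider a language of kind (b) and a pattern $T$.
The language $U$ has an automaton with $|M|$ states.
By induction,
\begin{equation}\label{eq:blocks}
    B_1\cdots B_{n_0}T\equiv\bigcup_PPT,
\end{equation}
where each $P$ has the form $P_1\cdots P_{n_0}$ with patterns $P_i\subseteq B_i$, and $\|PT\|\leq f'(\|T\|)$.
Fix such a $P$.
By the choice of $n_0$ we can write
\[
    P=P'\,S_0S_1\cdots S_J\,P'',
\]
where the $S_i$ are patterns whose words have alphabet $\Gamma$ and are all mapped to one idempotent $e$.

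Call the $J$ positions between consecutive $S_i$ \emph{gaps}.
Divide the first $(k+1)|\Gamma|N$ gaps into $(k+1)|\Gamma|$ \emph{batches} of $N$ consecutive gaps, and ignore the others.
Assign the letters of $\Gamma$ to the batches cyclically.
Let $\widehat P$ be the language obtained from $P$ by making one of two choices independently in each batch:
insert nothing, or insert a word from $(a^N)^+$ into \emph{every} gap of the batch, where $a$ is the letter of the batch.
It is a finite union of patterns of size at most $\|P\|+J(N+1)$.

\begin{claim*}
We have $P\subseteq\widehat P$ and $U\widehat P\subseteq K_{\Gamma,x}$.
\end{claim*}
\begin{claimproof}
The first inclusion is the choice of no insertions.
For $a\in\Gamma$, the element $z=h(a)$ is a factor of $e$, and every word in $(a^N)^+$ is mapped to $z^N$.
Filling a batch replaces a product $e^{N+1}=e$ by $e(z^Ne)^N=(ez^Ne)^N$, which is $e$ by Lemma~\ref{lem:DS}.
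Hence $h$ has the same constant value on $\widehat P\subseteq\Gamma^*$ as on $P$.
\end{claimproof}

For a set $I$ of gaps, let $P_I$ be the pattern obtained from $P$ by inserting $(a^N)^*$ into each gap in $I$, where $a$ is the letter of its batch.
Give every gap and every star of $PT$ its own time variable, and define
\[
    E:=\sum_{I\text{ meets every batch}}(-1)^{|I|}E_{P_IT}.
\]

\begin{claim*}
All branches of $E$ are $\Gamma$-saturated, and $\ker E=Z(\widehat PT)$.
\end{claim*}
\begin{claimproof}
The schedule of a branch of $E_{P_IT}$ ends with the flows of $P_I$.
They have letters in $\Gamma$ and include a flow from every batch.
This gives saturation.

A monomial in the time variables, with all exponents divisible by $N$, prescribes how many letters are placed in each star and in each gap.
It thus determines a word $w$ and the set $I_0$ of gaps which receive a nonempty word.
The monomial can occur in $E_{P_IT}\alpha$ only if $I\supseteq I_0$.
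Its coefficient is then $\sem\alpha_w$ divided by a product of factorials which does not depend on $I$.
In $E\alpha$ this coefficient is multiplied by
\[
    \prod_{\text{batches }G}\ \sum_{\substack{I_0\cap G\subseteq I'\subseteq G\\ I'\neq\emptyset}}(-1)^{|I'|}.
\]
The inner sum is $-1$ if $I_0\cap G=\emptyset$, it is $(-1)^N$ if $G\subseteq I_0$, and it is $0$ otherwise.
So the surviving monomials correspond exactly to the insertions allowed in $\widehat P$.
\end{claimproof}

The probe $E$ has at most $\|PT\|+J$ time variables and at most $2^JN^{\|PT\|+J}$ branches, each of order at most $\|PT\|$.
Lemma~\ref{lem:prefix} gives a primitive recursive $\ell'$ such that
\begin{equation}\label{eq:hat}
    Z(U^{\leq\ell'}\widehat PT)=Z(U\widehat PT)\subseteq Z(UPT).
\end{equation}
Let $\mathcal P$ consist of the patterns obtained in case (a) and the patterns making up the languages $U^{\leq\ell'}\widehat P$ in case (b).
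They are all contained in $K_{\Gamma,x}$.
By \eqref{eq:left}, \eqref{eq:blocks}, and~\eqref{eq:hat}, we have $K_{\Gamma,x}T\equiv\bigcup_{P\in\mathcal P}PT$.

It remains to bound the cost.
We have shown that $\psi\circ f'$ is a cost for $K_{\Gamma,x}$, for a monotone function $\psi(\ell)>\ell$ which is independent of $j$ and primitive recursive in $\ell,k,N,|M|,|\Sigma|$.
If $f_{j-1}$ is the $c$-fold iterate of $\psi$, we may therefore take for $f_j$ its $(n_0(c+1)+1)$-fold iterate.
So $f_{|\Sigma|}$ is bounded by the $(2n_0+1)^{|\Sigma|}$-fold iterate of $\psi$, which is primitive recursive in all parameters.
\end{proof}

\section{Decision problems for shuffle-finite series}

\subsection{Support inclusion with a tame complement}

For polynomial dynamics a pattern can in turn be replaced by finitely many words.
We use the following multiplicity estimate~\cite{Gabrielov,NY}.
There is an elementary function $\omega(s,\delta)$ with this property:
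if $x(\tau)$ solves a polynomial differential equation $x'=p(x)$ in $\CC^s$, and $p,q$ have degree at most $\delta$, then $q(x(\tau))$ is either identically zero or vanishes at $\tau=0$ to order at most $\omega(s,\delta)$.
The estimate also holds for power series solutions over any field of characteristic zero, since the coefficients and the initial point generate a subfield which embeds into $\CC$.

\begin{lemma}\label{lem:short}
Consider a shuffle automaton of dimension $k$ in which $\alpha$ and all $\Delta_aX_i$ have degree at most $\delta$.
Let $P$ be a pattern of period $N$.
If $\alpha\notin Z(P)$, then $\sem\alpha_w\neq0$ for some $w\in P$ whose length is bounded by a primitive recursive function of $k,\delta,N,\|P\|$.
\end{lemma}
\begin{proof}
There is nothing to prove if $P$ has no stars.
Otherwise write $P=v(a^N)^*T$.
The series
\[
    y(\tau):=\frac1N\sum_{\zeta^N=1}E_T\,e^{\zeta\tau\Delta_a}\Delta_v\alpha=\sum_{j\geq0}\frac{\tau^{Nj}}{(Nj)!}\,E_T\Delta_{va^{Nj}}\alpha\ \in\ \FF[[\tau]]
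\]
is nonzero.
For each $N$-th root of unity $\zeta$, base point $\phi$ of a branch of $E_T$, multi-index $|\mu|\leq\|T\|$, and $1\leq i\leq k$, let
\[
    x_{\zeta,\phi,\mu,i}(\tau):=\phi\,\partial^\mu e^{\zeta\tau\Delta_a}X_i\ \in\ \FF[[\tau]].
\]
There are at most $s=kN^{\|P\|}\binom{k+\|P\|}k$ such series.
Flows and $\phi$ are ring homomorphisms.
By the Leibniz rule, for any polynomial $p$ the series $\phi\partial^\mu e^{\zeta\tau\Delta_a}p$ is therefore a polynomial of degree at most $\deg p$ in the $x$'s.

Taking $p=\zeta\Delta_aX_i$ shows that the $x$'s solve a polynomial differential equation of degree at most $\delta$.
Taking $p=\Delta_v\alpha$ and using Lemma~\ref{lem:branch} shows that $y$ is a polynomial over $\FF$ in the $x$'s, of degree at most $\delta(1+|v|)$.
By the multiplicity estimate, $\Delta_{va^{Nj}}\alpha\notin Z(T)$ for some $j$ bounded elementarily in $s$, $\delta$, and $|v|$.
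This polynomial has degree at most $\delta(1+|v|+Nj)$, and we continue with it and the pattern $T$.
The procedure stops after at most $\|P\|$ rounds.
\end{proof}

\begin{theorem}\label{thm:upper}
Given a shuffle-finite series $g$ and a tame language $K$, one can decide in primitive recursive time whether $g$ vanishes on $K$.
In particular, $\supp(g)\subseteq L$ is decidable in primitive recursive time when $L$ is in $\DS$, and when $L$ is regular and prefix-closed.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:test} and Lemma~\ref{lem:short} bound the length of a shortest word in $\supp(g)\cap K$.
Evaluate $g$ on all words of $K$ up to that length.
For the last statement, $\DS$ is closed under complement, and the complement of a prefix-closed language is a right ideal.
\end{proof}

\subsection{Operator reachability}

An instance of \emph{operator reachability} is a finite directed graph with a source and a target.
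Its edges are labelled by differential operators $\sum_\mu p_\mu\partial^\mu$ with $p_\mu\in\Q[X_1,\dots,X_k]$.
The \emph{value} of a path with labels $A_1,\dots,A_n$ is $(A_n\cdots A_11)(0)$.
The question is whether some path from the source to the target has a nonzero value.

\begin{theorem}\label{thm:complete}
The following problems reduce to each other.
\begin{enumerate}[label=(\arabic*)]
    \item Given a shuffle-finite $g$ over $\{a,b\}$, is $g_{(ab)^n}\neq0$ for some $n$?
    \item Given a shuffle-finite $g$ and a regular language $L$, is $\supp(g)\not\subseteq L$?
    \item Operator reachability.
\end{enumerate}
\end{theorem}
\begin{proof}
Problem (1) is a special case of (2).
To reduce (2) to (3), take an automaton for the complement of $L$ and label its $a$-transitions by $\Delta_a$.
Add an edge labelled by multiplication by $\alpha$ from a new source to the initial state, and edges labelled $1$ from the final states to a new target.

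We now reduce (3) to (1).
The current vertex will be stored in additional variables.
The difficulty is that, by the Leibniz rule, a vector field which differentiates the data does so at every vertex.
We arrange that all unwanted differentiations leave a factor $z$, which is evaluated at zero.

First replace every label $A$ by the product of $A$ with a copy of $A$ in fresh variables.
This squares the value of every path, so all values are now nonnegative.
Rename the variables $X_1,\dots,X_k$, with $k\geq1$.
Let $r\geq1$ bound the orders of the labels, and put $c=rk$.
With a new variable $z$, define
\[
    \xi:=\partial_z,\qquad\eta:=\sum_{i=1}^kz^{c+i}\partial_i.
\]
An \emph{atom} is one of the operators $\xi$, $\eta$, or multiplication by $z^lp$ with $p\in\Q[X]$.
Their \emph{weights} are $-1$, $c+1$, and $l$, respectively.
An atom changes the $z$-adic valuation by at least its weight.
Hence a product of atoms of positive total weight maps $\Q[X,z]$ into the ideal $(z)$.

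\begin{claim*}
For some $\ell\geq1$, every label is a sum of products of exactly $\ell$ atoms, each product having weight greater than $-c$.
\end{claim*}
\begin{claimproof}
The operator $\ad_\xi$ differentiates the coefficients of $\eta$ with respect to $z$.
Taylor's formula gives
\[
    \partial_i=\frac1{(c+i)!}\sum_{j=0}^{k-i}\frac{(-z)^j}{j!}\,\ad_\xi^{c+i+j}\eta.
\]
After expanding the commutators, each product on the right has weight $j+(c+1)-(c+i+j)=1-i$.
A label is therefore a sum of products of weight at least $r(1-k)>-c$.
Pad these with multiplications by $1$ to a common length.
\end{claimproof}

Build a graph $H$ whose edges carry a letter and a polynomial factor.
Replace each original edge by parallel paths with fresh inner vertices, one for each product in its label.
The path of a product is a concatenation of short paths, one for each atom in the order of application:
\begin{center}
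\begin{tabular}{lll}
    atom & letters & factors\\ \hline
    $\xi$ & $abb$ & $1,1,1$\\
    $\eta$ & $aab$ & $1,1,1$\\
    multiplication by $p$ & $abab$ & $p,1,1,1$
\end{tabular}
\end{center}
Take a variable $Y_v$ for each vertex $v$ of $H$, and define
\[
    \Delta_a:=\xi+\sum_{v\xrightarrow{a,\,p}v'}p\,Y_{v'}\,\partial_{Y_v},\qquad
    \Delta_b:=\eta+\sum_{v\xrightarrow{b,\,p}v'}p\,Y_{v'}\,\partial_{Y_v}.
\]
Let $g$ be the series of $\alpha=Y_{\mathrm{source}}$, evaluated at the point where $Y_{\mathrm{target}}=1$ and all other variables are zero.

On a term $fY_v$ with $f\in\Q[X,z]$, a letter either follows an edge of $H$, or stays at $v$ and applies $\xi$ or $\eta$ to $f$.
So $g_{(ab)^n}$ is a sum over \emph{runs}.
A run is a path of $H$ from the source to the target, together with an occurrence of its word as a scattered subword of $(ab)^n$.
Its contribution is computed by starting from $1$ and reading $(ab)^n$.
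At a used position we multiply by the factor of the edge, at a skipped $a$ we apply $\xi$, and at a skipped $b$ we apply $\eta$.
At the end we set $X=0$ and $z=0$.

Cut a run at each arrival at an original vertex.
This gives one \emph{segment} for each original edge traversed, followed by a tail of skipped letters.
Every segment ends with a used $b$, so the segments and the tail cover powers of $ab$.
Call a segment \emph{tight} if each of its letters is placed at the earliest possible position.
Its atoms then cover $ab\underline ab$, $a\underline bab$, or $abab$, where skipped letters are underlined.
Thus a tight segment covers $(ab)^{2\ell}$ and applies exactly its product of atoms.

The least distance between two consecutive used positions depends only on their letters, so a delay can never be made up.
A segment which is not tight therefore covers $(ab)^{2\ell+j}$ for some $j\geq1$.
It applies $j$ additional copies of each of $\xi$ and $\eta$.
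This adds $jc$ to its weight, which becomes positive.
A nonempty tail also has positive weight.

Group together the runs which differ only in the choice of products in their tight segments.
Summing over a group replaces each tight segment by the label of its original edge, and labels preserve the ideal $(z)$.
So a group contributes zero unless all its segments are tight and its tail is empty.
It follows that $g_{(ab)^n}$ is the sum of the values of the original source-to-target paths of length $n/(2\ell)$, and is zero if $2\ell\nmid n$.
These values are nonnegative, which completes the reduction.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Operator reachability is Ackermann-hard.
The centre problem for~\eqref{eq:centre} reduces to its complement.
\end{theorem}
\begin{proof}
A vector addition system with states is a graph whose edges add vectors in $\mathbb Z^k$ to counters that must stay in $\N^k$.
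It is Ackermann-hard to decide whether the target can be reached from the source with all counters zero at both ends~\cite{CO,Leroux}.
Split the vector of an edge into its positive and negative parts, $v=v^+-v^-$, and label the edge by $X^{v^+}\partial^{v^-}$.
This operator maps $X^\mu$ to a positive multiple of $X^{\mu+v}$ if $\mu+v\in\N^k$, and to zero otherwise.
So a path has a nonzero value iff it is a valid run from zero to zero.

Now consider~\eqref{eq:centre} in polar coordinates $x_1=rc$, $x_2=rs$, where $c=\cos\varphi$ and $s=\sin\varphi$.
Write $x_1f_1+x_2f_2=r^3A$ and $x_1f_2-x_2f_1=r^3B$, with $A,B\in\Q[r,c,s]$.
In both $rA$ and $rB$, the coefficient of $r^j$ has degree at most $j+2\leq3j$ in $c,s$.
Hence
\[
    \frac{dr}{d\varphi}=\frac{r^2A}{1+rB}=\sum_{j\geq1}A_j(\varphi)\,r^{j+1},
\]
where $A_j$ is a trigonometric polynomial of degree at most $3j$.
Expand the solution with $r(0)=\rho$ as $\sum_{j\geq0}r_j(\varphi)\rho^{j+1}$.
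The $r_j$ are entire, $r_0=1$, and for $j\geq1$ we have
\[
    r_j(0)=0,\qquad r_j'=[\rho^j]\sum_{l\geq1}A_l\,\rho^l\Big(\sum_{i\geq0}r_i\rho^i\Big)^{l+1}.
\]
The origin is a centre iff $r_j(2\pi)=0$ for all $j\geq1$.
By induction on $j$, this holds iff every $r_j$ is a trigonometric polynomial of degree at most $3j$.
Equivalently,
\begin{equation}\label{eq:trig}
    \Lambda_j\Big(\frac d{d\varphi}\Big)r_j=0\quad\text{for all }j\geq0,\qquad\text{where }\Lambda_j(T):=T\prod_{l=1}^{3j}(T^2+l^2).
\end{equation}

Add a variable $w$ standing for $1/(1+rB)$.
By the chain rule, $\partial/\partial r$ and $\partial/\partial\varphi$ lift to polynomial vector fields $D_r$ and $D_\varphi$ on $\Q[r,c,s,w]$.
The derivative along solutions lifts to $D=D_\varphi+r^2Aw\,D_r$.
At the point $(r,c,s,w)=(0,1,0,1)$, the polynomial $D_r^{j+1}D^ir$ takes the value $(j+1)!\,r_j^{(i)}(0)$.
So~\eqref{eq:trig} says that $D_r^{j+1}D^i\Lambda_j(D)\,r$ vanishes at this point for all $i,j$.

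With one more variable $v$, consider the polynomials
\begin{equation}\label{eq:loops}
    D_r\,\big(D_r\partial_v^3\big)^j\,D^{i+1}\,\Big(\big(D^2+(v\partial_v)^2\big)\circ v\Big)^l\,r,\qquad i,j,l\in\N.
\end{equation}
The rightmost power maps $r$ to $v^l\prod_{l'=1}^l(D^2+l'^2)\,r$.
At $v=0$, the polynomial~\eqref{eq:loops} is therefore zero unless $l=3j$, in which case it is $(3j)!\,D_r^{j+1}D^i\Lambda_j(D)\,r$.
The polynomials~\eqref{eq:loops} are those computed along the paths of a graph with three successive loops.
After translating the evaluation point to the origin, some path has a nonzero value iff~\eqref{eq:centre} does not have a centre.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first part follows from Theorem~\ref{thm:upper}.
The second follows from Lemma~\ref{lem:notDS}, closure of varieties under complement, and Theorems~\ref{thm:complete} and~\ref{thm:lower}.
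\end{proof}

\section{Formal analysis of polynomial systems}

\subsection{Support inclusion}

Theorem~\ref{thm:upper} decides properties which concern all Volterra kernels of a system at once and depend on the order of their arguments.
For example, let $m=1$.
As a formal series in the time lags between successive uses of the input, the $n$-th kernel is
\[
    W_n(\tau_0,\dots,\tau_n)=\sum_{i_0,\dots,i_n}g_{a_0^{i_0}a_1a_0^{i_1}\cdots a_1a_0^{i_n}}\cdot\frac{\tau_0^{i_0}\cdots\tau_n^{i_n}}{i_0!\cdots i_n!}.
\]
All kernels are invariant under reversing the signs of $\tau_1,\tau_3,\dots$ simultaneously iff every word in $\supp(g)$ contains $a_1a_0$ as a scattered subword an even number of times.
This condition defines a noncommutative group language, so the symmetry is decidable.

\subsection{Invariant support inclusion}

When~\eqref{eq:system} is started from a state $x$, the coefficient of $w$ in its generating series is $(\Delta_wq)(x)$.
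We say that inclusion in $L$ holds \emph{invariantly} if $(\Delta_wq)(x(t))=0$ for every $w\notin L$ and every trajectory $x(t)$ from $x_0$ under formal power series inputs.
It holds \emph{structurally} if it holds for every initial state.
Both variants avoid the lower bounds of Theorem~\ref{thm:main}.

\begin{theorem}
Invariant and structural support inclusion are decidable in primitive recursive time for polynomial systems and arbitrary regular languages.
\end{theorem}
\begin{proof}
Let $K=\Sigma^*\setminus L$.
The series $(\Delta_wq)(x(t))$ is the output of~\eqref{eq:system} with $q$ replaced by $\Delta_wq$.
That system has generating series $v\mapsto g_{wv}$.
An output vanishes for all formal inputs iff its generating series is zero~\cite{Fliess81,Clemente25}.
So invariant inclusion says that $g$ vanishes on the right ideal $K\Sigma^*$, and Theorem~\ref{thm:upper} applies.

Structural inclusion says that $\Delta_wq$ is the zero polynomial for all $w\in K$.
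Enlarge $\Sigma$ to $\Sigma'$ by adding $k$ letters with vector fields $\partial_1,\dots,\partial_k$.
A polynomial is zero iff all its derivatives vanish at $x_0$.
Hence the condition says that the series of the enlarged system vanishes on $K\Sigma'^*$.
\end{proof}

\subsection{Zeroness in the mean}

Let the inputs be independent white noises, interpreted in the Stratonovich sense.
Then~\eqref{eq:system} becomes a diffusion with generator $\mathcal G=\Delta_{a_0}+\frac12\sum_{j=1}^m\Delta_{a_j}^2$.
Define its \emph{formal mean} as the power series $\sum_n(\mathcal G^nq)(x_0)\,t^n/n!$.
We make no claim about its convergence.
Zeroness for all deterministic inputs has elementary complexity~\cite{Clemente24,Clemente25}, but zeroness in the mean is much harder.

\begin{theorem}
Zeroness of the formal mean of a polynomial system is equivalent to regular support inclusion.
This already holds for systems with two inputs.
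In particular, the problem is Ackermann-hard.
\end{theorem}
\begin{proof}
Nonzeroness is an instance of operator reachability with a single loop labelled $\mathcal G$.
Conversely, take a shuffle automaton over $\{a,b\}$ with series $g=\sem\alpha$.
The complex vector fields
\[
    V_0=\tfrac14[\Delta_b,\Delta_a],\qquad V_1=\tfrac12(\Delta_a+\Delta_b),\qquad V_2=\tfrac{\mathrm i}2(\Delta_a-\Delta_b)
\]
satisfy $V_0+\frac12(V_1^2+V_2^2)=\frac12\Delta_b\Delta_a$.
Separating real and imaginary parts turns each $V_j$ into a polynomial vector field on $\R^{2k}$ with rational coefficients.
This field acts as $V_j$ on holomorphic polynomials and commutes with taking real parts.
With output $\operatorname{Re}\alpha$, the formal mean of the resulting system is $\sum_n2^{-n}g_{(ab)^n}t^n/n!$.
Now apply Theorems~\ref{thm:complete} and~\ref{thm:lower}.
\end{proof}

\section{Future directions}

We have not settled whether support inclusion is decidable for all regular languages.
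By Theorem~\ref{thm:complete}, this amounts to deciding whether $((\Delta_b\Delta_a)^n\alpha)(0)=0$ for all $n$.
By Theorem~\ref{thm:lower}, an algorithm would solve both the centre problem and reachability in vector addition systems.

Theorem~\ref{thm:main} classifies varieties.
A classification of individual languages must be finer, since some prefix-closed regular languages lie outside $\DS$.
Our upper bounds are not elementary, and we do not know whether this is necessary for $\DS$.
Finally, the bilinear immersion problem posed in~\cite{Clemente25} is not addressed by our results.

\begin{thebibliography}{99}
\bibitem{Almeida} J.~Almeida. \emph{Finite Semigroups and Universal Algebra}. World Scientific, 1994.
\bibitem{AP} A.~Amarilli and C.~Paperman. Topological sorting with regular constraints. In \emph{Proc.\ ICALP}, 2018.
\bibitem{BDSW} M.~Benedikt, T.~Duff, A.~Sharad, and J.~Worrell. Polynomial automata: zeroness and applications. In \emph{Proc.\ LICS}, 2017.
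\bibitem{BH} W.~Bruns and J.~Herzog. \emph{Cohen--Macaulay Rings}, revised edition. Cambridge University Press, 1998.
\bibitem{Clemente24} L.~Clemente. Weighted basic parallel processes and combinatorial enumeration. In \emph{Proc.\ CONCUR}, 2024. arXiv:2407.03638.
\bibitem{Clemente25} L.~Clemente. Algorithmic analysis of systems with affine input and polynomial state. arXiv:2503.22558, 2025.
\bibitem{ClementeLICS} L.~Clemente. The commutativity problem for effective varieties of formal series, and applications. arXiv:2503.21697, 2025.
\bibitem{Clemente26} L.~Clemente. Commutative algebras of series. arXiv:2601.19809, 2026.
\bibitem{CO} W.~Czerwi\'nski and {\L}.~Orlikowski. Reachability in vector addition systems is Ackermann-complete. In \emph{Proc.\ FOCS}, 2021.
\bibitem{Doi} M.~Doi. Second quantization representation for classical many-particle system. \emph{J.~Phys.~A}, 9, 1976.
\bibitem{Dube} T.~W. Dub\'e. The structure of polynomial ideals and Gr\"obner bases. \emph{SIAM J.~Comput.}, 19, 1990.
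\bibitem{Eilenberg} S.~Eilenberg. \emph{Automata, Languages, and Machines}, volume~B. Academic Press, 1976.
\bibitem{FAZX} S.~Feng, J.~An, N.~Zhan, and F.~Xu. Exact moment estimation of stochastic differential dynamics. arXiv:2603.02696, 2026.
\bibitem{Fliess81} M.~Fliess. Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives. \emph{Bull.\ Soc.\ Math.\ France}, 109, 1981.
\bibitem{Fliess83} M.~Fliess. R\'ealisation locale des syst\`emes non lin\'eaires, alg\`ebres de Lie filtr\'ees transitives et s\'eries g\'en\'eratrices non commutatives. \emph{Invent.\ Math.}, 71, 1983.
\bibitem{Gabrielov} A.~Gabrielov. Multiplicities of zeroes of polynomials on trajectories of polynomial vector fields and bounds on degree of nonholonomy. \emph{Math.\ Res.\ Lett.}, 2, 1995.
\bibitem{Gotzmann} G.~Gotzmann. Eine Bedingung f\"ur die Flachheit und das Hilbertpolynom eines graduierten Ringes. \emph{Math.~Z.}, 158, 1978.
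\bibitem{Krener} A.~J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. \emph{SIAM J.~Control}, 12, 1974.
\bibitem{Leroux} J.~Leroux. The reachability problem for Petri nets is not primitive recursive. In \emph{Proc.\ FOCS}, 2021.
\bibitem{NY} D.~Novikov and S.~Yakovenko. Trajectories of polynomial vector fields and ascending chains of polynomial ideals. \emph{Ann.\ Inst.\ Fourier}, 49, 1999.
\bibitem{Reutenauer} C.~Reutenauer. The local realization of generating series of finite Lie rank. In \emph{Algebraic and Geometric Methods in Nonlinear Control Theory}. Reidel, 1986.
\bibitem{RS} V.~G. Romanovski and D.~S. Shafer. \emph{The Center and Cyclicity Problems: A Computational Algebra Approach}. Birkh\"auser, 2009.
\bibitem{Sussmann} H.~J. Sussmann. Orbits of families of vector fields and integrability of distributions. \emph{Trans.\ Amer.\ Math.\ Soc.}, 180, 1973.
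\bibitem{TW} D.~Th\'erien and T.~Wilke. Over words, two variables are as powerful as one quantifier alternation. In \emph{Proc.\ STOC}, 1998.
\end{thebibliography}

\section*{Appendix: Proof of Lemma~\ref{lem:chain}}

We use the representation of Hilbert polynomials due to Macaulay and Gotzmann~\cite{Gotzmann}; see~\cite[Sec.~4.3]{BH}.
The Hilbert polynomial of a quotient of a commutative polynomial ring by a homogeneous ideal has the form
\begin{equation}\label{eq:gotzmann}
    H(j)=\sum_{l=1}^\nu\binom{j+e_l-l+1}{e_l},\qquad \nu\geq0,\quad e_1\geq\dots\geq e_\nu\geq0.
\end{equation}
Call a polynomial of degree at most $n$ \emph{admissible} if it has this form.
For an integer-valued polynomial $H$, let $\gamma_e(H)\in\mathbb Z$ be its coefficient of $\binom je$ in the binomial basis.

\begin{claim*}
There is a primitive recursive function $f$ with the following property.
If $H$ is admissible and $|\gamma_{e'}(H)|\leq C$ for all $e'>e$, then $\gamma_e(H)\geq-f(n,C)$.
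\end{claim*}
\begin{claimproof}
Let $\nu_e$ be the number of indices $l$ with $e_l=e$ in~\eqref{eq:gotzmann}.
Terms with $e_l<e$ contribute nothing to $\gamma_e(H)$, and terms with $e_l=e$ contribute $1$ each.
The remaining terms are determined by $\nu_n,\dots,\nu_{e+1}$.
Hence these numbers, and their contribution to $\gamma_e(H)$, can be computed successively from $\gamma_n(H),\dots,\gamma_{e+1}(H)$ by a primitive recursive procedure.
The bound follows from $\nu_e\geq0$.
\end{claimproof}

Let $\hbar$ be a central indeterminate, and let $\DD_{\leq j}$ be the space of operators of order at most $j$.
Consider the graded ring $\widetilde\DD=\bigoplus_j\DD_{\leq j}\hbar^j$.
Its $\FF$-basis consists of the monomials in the $n+1$ commuting elements $\hbar,\hbar d_1,\dots,\hbar d_n$, which have degree one.

\begin{claim*}
Let $V$ be a graded left $\widetilde\DD$-module generated by finitely many elements of degree zero.
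For large $j$, the function $\dim_\FF V_j$ agrees with an admissible polynomial.
\end{claim*}
\begin{claimproof}
Write $V$ as the quotient of a free module with basis $(\mathbf e_i)$ by a graded submodule $W$.
Within each degree $j$, order the monomials $\hbar^jd^\mu\mathbf e_i$ first by $|\mu|$, then lexicographically by $\mu$, and then by $i$.
Commuting a derivative past a coefficient only creates terms of lower order.
So left multiplication by $\hbar$ or by $\hbar d_l$ multiplies the leading monomial by the same element.
The leading monomials of $W$ thus form one monomial ideal in $n+1$ variables for each $\mathbf e_i$.
The dimension of $V_j$ is the total number of monomials of degree $j$ outside these ideals.

Discard the ideals which contain $1$.
Write the others in disjoint sets of variables, and add all products of two variables from different sets.
The quotient by the resulting ideal has dimension $\dim_\FF V_j$ in each degree $j\geq1$.
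Now apply~\eqref{eq:gotzmann}.
\end{claimproof}

Let $V_i\subseteq\DD^{1\times s}$ be the left module generated by the rows $cM_{b_1}\cdots M_{b_l}$ with $l\leq i$.
Since $V_{i+1}=V_0+\sum_aV_iM_a$, the chain is stationary as soon as $V_i=V_{i+1}$.
We must bound the first such $i$.
Let $G_i\subseteq\widetilde\DD^{1\times s}$ be the graded left module generated by the rows $\hbar^lcM_{b_1}\cdots M_{b_l}$ with $l\leq i$.
Setting $\hbar=1$ maps $G_i$ onto $V_i$.
Let $H_i$ be the Hilbert polynomial of $\widetilde\DD^{1\times s}/G_i$.
It is admissible by the second claim.

\begin{claim*}
There is a primitive recursive function $C$ such that $|\gamma_e(H_i)|\leq C(n,s,i)$ for all $e$.
\end{claim*}
\begin{claimproof}
Keep only the components of degree at least $i$ in $G_i$ and in $\widetilde\DD^{1\times s}/G_i$.
Both resulting modules are finitely generated in degree $i$.
Shifting degrees by $i$, we find that both
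\[
    H_i(j+i)\qquad\text{and}\qquad s\binom{j+i+n}n-H_i(j+i)
\]
are admissible polynomials in $j$.
Apply the first claim to both of them, for $e=n,n-1,\dots,0$ in turn.
This bounds each coefficient of $H_i(j+i)$ from below and from above.
Shifting back bounds the coefficients of $H_i$.
\end{claimproof}

The module $Q_i=G_{i+1}/G_i$ has Hilbert polynomial $H_i-H_{i+1}$.
Let $\delta_i\leq n$ be its degree, with $\delta_i=-1$ if the polynomial is zero.
Right multiplication by $\hbar M_a$ is left linear and maps $G_i$ into $G_{i+1}$.
It therefore induces a map $Q_i\to Q_{i+1}$ of degree one, and the images of these maps, for $a\in\Gamma$, span $Q_{i+1}$.
Consequently $\delta_{i+1}\leq\delta_i$.

Suppose that $\delta_i=e\geq0$, and put $C=C(n,s,i)$.
For all $i'\geq i$ and $e'>e$ we have $\gamma_{e'}(H_{i'})=\gamma_{e'}(H_i)$.
By the first claim, $\gamma_e(H_{i'})\geq-f(n,C)$ for all $i'\geq i$.
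On the other hand, the integer $\gamma_e(H_{i'})$ starts at a value at most $C$ and strictly decreases at every step with $\delta_{i'}=e$.
Hence $\delta_{i'}<e$ for $i'=i+C+f(n,C)+1$.

Starting from $i=0$ and applying this last formula $n+1$ times, we reach an index $i$ with $\delta_i=-1$.
This index is primitive recursive in $n$ and $s$.
The module $Q_i$ vanishes in all large degrees, so $\hbar^lG_{i+1}\subseteq G_i$ for some $l$.
Setting $\hbar=1$ gives $V_{i+1}=V_i$.
Taking the maximum of this index over all smaller or equal values of $n$ and $s$ gives the monotone function $\beta$. \qed

\end{document}
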